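# Exact convergence conditions and worst-case rates for surrogate-based cooperative optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The cooperative algorithm of García-García, García-Ródenas and Codina is known to converge when one of its members keeps, infinitely often, a fixed fraction of the largest possible distance from the sampled points. We replace this sufficient condition by an exact one. The relevant quantity is the largest weight $W_N$ of an almost nondecreasing subsequence of the first $N$ exploration parameters. For a class of exploration measures that contains the Euclidean distance and the Matérn kriging standard deviations, the fill distance in dimension $\nu$ is $O(W_N^{-1/\nu})$. This holds for hard and soft infill criteria, whatever the other members do. For hard members that share all their points, on a domain with interior, the order is attained for every prescribed parameter sequence, with the usual surrogates and worst-case tie-breaking. For Parallel CORS-RBF with a linear tail on such a domain, $W_N\to\infty$ is necessary and sufficient for convergence on all continuous functions, under every tie-breaking rule. We also find the exact inflation of the estimated process variance that Parallel LCB and EGO-PEI need in order to converge on all continuous functions on such a domain. Here the mean is known, the correlation is a fixed Matérn function and, for EGO-PEI, the scale factors are nonincreasing.

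**Keywords** Cooperative optimization · Parallel surrogate-based optimization · Fill distance · Weak greedy algorithms · Radial basis functions · Expected improvement

## 1 Introduction

When each value of an objective function requires a long simulation, an optimizer can spend few evaluations on regions that its surrogate model considers unpromising. If it spends too few, it may never find the global minimum. It is therefore useful to know exactly how much exploration a convergence guarantee requires.

García-García et al. (2020) proposed a framework in which several *Sequential Multi-point Infill Sampling Algorithms* (SMISAs) share their samples. Their Theorems 2 and 3 prove convergence if one member measures exploration by Euclidean distance and satisfies one of two conditions. In the *hard* approach, its $n$th point keeps a fraction $\beta_n$ of the largest available distance, with $\limsup\beta_n>0$. In the *soft* approach, it maximizes the distance times a weight confined between two positive constants. These theorems give no rate and exclude exploration that fades with time. Their hypotheses also exclude the two kriging instances of the framework, EGO-PEI and Parallel LCB.

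This paper determines what the parameters $\beta_n$ guarantee. We attach to them an explicit number $W_N$, which depends on their order as well as their size. Theorem 1 bounds the fill distance by $CW_N^{-1/\nu}$ for distance-based and Matérn-based exploration, and contains both earlier theorems. Theorem 2 gives a matching worst-case lower bound for hard members with full sharing, on domains with interior. Theorem 3 shows that, for CORS-RBF with a linear tail, the failure when $W_N$ is bounded occurs under every tie-breaking rule. Theorem 4 gives exact conditions for the two kriging instances with a fixed Matérn correlation and an estimated variance.

Section 2 reviews related results and Sect. 3 fixes the framework. The theorems are stated in Sect. 4 and illustrated in Sect. 5. Section 6 concludes, and the proofs are in Appendix 1.

## 2 Prior research

The problem is

$$\underset{x\in\mathcal D}{\text{Minimize}}\ f(x),$$

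where $\mathcal D\subset\mathbb R^\nu$ is compact and $f$ is continuous and accessible only through its values. The closest convergence results fall into three groups.

- *Distance constraints.* The condition $\limsup\beta_n>0$ comes from the CORS method of Regis and Shoemaker (2005). Pronzato and Zhigljavsky (2023) study the same constraint as *relaxed greedy packing*. When $\beta_n\ge\beta>0$, they obtain a fill distance within a factor $2/\beta$ of the optimum.

- *Variance constraints.* With the kriging standard deviation in place of the distance, the constraint defines a weak greedy algorithm (DeVore et al. 2013). Wenzel et al. (2021) obtain optimal orders for Sobolev kernels and constant $\beta_n$. Kanagawa and Hennig (2019) observe that maximizing a weighted variance is also a weak greedy step. Variable parameters are allowed by Santin et al. (2023) and Li (2024). For Matérn smoothness $a$, their entropy method bounds the standard deviation by
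$$C(\beta_1\cdots\beta_N)^{-1/N}N^{-a/\nu}.\tag{1}$$
Section 5 shows that (1) does not detect all convergent sequences, even when applied to subsequences. For a different algorithm, greedy approximation from a dictionary, an exact criterion on the parameters is due to Temlyakov (2002).

- *Expected improvement.* Vazquez and Bect (2010) prove convergence on the native space of a fixed prior of finite smoothness. Yarotsky (2013) gives counterexamples for the Gaussian correlation. Bull (2011) takes the process variance to be $c_n$ times the reduced sum of squares. He proves failure when $c_n=o(1/\log n)$, and convergence on the native space when $c_n=1$.

To our knowledge, neither an exact condition on $(\beta_n)$ nor matching bounds for arbitrary $(\beta_n)$ were available for either type of constraint.

## 3 The cooperative optimization framework

### 3.1 Coordination of the SMISAs

There are $p$ SMISAs and a fixed, finite, nonempty initial design $X^0\subset\mathcal D$. In *round* $n$, the members $s=1,\dots,p$ each generate in turn a point $y_n^{(s)}$. A *cycle* consists of $q/p$ rounds, after which its $q$ points are evaluated. We write $X^t$ for the design after $t$ cycles and $X_N$ for the design after $N\le\infty$ rounds. The fill distance and the error are

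$$h_N=\max_{x\in\mathcal D}\operatorname{dist}(x,X_N),\qquad e_N=\inf_{X_N}f-\min_{\mathcal D}f .$$

A *run* is any sequence obtained by choosing optimal solutions of the successive infill problems, which we assume to exist. A *tie-breaking rule* makes this choice as a function of the past points and observed values. A run *converges* if $e_N\to0$.

If $h_N\to0$, the run converges. Conversely, suppose that a run for $f$ avoids an open ball centered in $\mathcal D$. Subtracting from $f$ a tall smooth bump supported in that ball leaves the run unchanged, and it then fails to converge. This is the classical density argument (Törn and Žilinskas 1989).

The letters $c,C$ denote positive constants that may change from line to line.

### 3.2 Exploration measures and infill criteria

For $a>0$, let $H$ be the Sobolev space $H^{a+\nu/2}(\mathbb R^\nu)$. The *power function* of a finite set $Z$ is

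$$P_Z(x)=\sup\{g(x):\|g\|_H\le1,\ g|_Z=0\}.$$

A smooth bump of height one, dilated to radius $\rho\le\operatorname{diam}\mathcal D$, has norm at most $C\rho^{-a}$. Hence

$$P_Z(x)\ge c\operatorname{dist}(x,Z)^a\qquad(x\in\mathcal D,\ \emptyset\ne Z\subset\mathcal D).\tag{2}$$

**Definition 1** (*Exploration measure of order $a$*) A function $d_Z(x)$, continuous in $x$ and nonincreasing in $Z$, has *order $a$* if

$$c\operatorname{dist}(x,Z)^a\le d_Z(x)\le CP_Z(x)$$

for all $x\in\mathcal D$ and all finite nonempty $Z\subset\mathcal D$.

By (2), the Euclidean distance has order 1. The native space of a Matérn correlation of smoothness $a$ is $H$ with an equivalent norm, and the simple kriging standard deviation is the power function for that norm (Wendland 2005). It therefore has order $a$.

Consider one SMISA and omit its superscript. In round $n$ it uses a nonempty set $Z_n$ of points already generated and an exploitation measure $w_n$. Put $\Delta_n=\max_{\mathcal D}d_{Z_n}$.

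- In the **hard** approach, $y_n$ maximizes $w_n$ subject to $d_{Z_n}(y)\ge\beta_n\Delta_n$, where $\beta_n\in[0,1]$. Parallel CORS-RBF uses the Euclidean distance, and $w_n$ is minus a radial basis function interpolant.
- In the **soft** approach, $w_n$ is positive and bounded, and $y_n$ maximizes $d_{Z_n}w_n$. We then set $\beta_n=\inf w_n/\sup w_n$.

In the soft case, $d_{Z_n}(y_n)\sup w_n\ge\Delta_n\inf w_n$. Thus both approaches satisfy

$$d_{Z_n}(y_n)\ge\beta_n\Delta_n.\tag{3}$$

We speak of *full sharing* when each $Z_n^{(s)}$ consists of $X^0$ and all points generated before $y_n^{(s)}$.

### 3.3 The chain weight

**Definition 2** (*Chain weight*) Let $u=(u_n)$ be a finite or infinite sequence of nonnegative numbers. A finite index set $I$ is a *chain* if $u_i\le2u_n$ for all $i<n$ in $I$. The *chain weight* of $u$ is

$$W(u)=\sup_{I\text{ chain}}\ \sum_{n\in I}u_n^\nu .$$

For a SMISA whose exploration measure has order $a$, put

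$$W_N=W\big(\beta_1^{1/a},\dots,\beta_N^{1/a}\big),\qquad W_\infty=\sup_NW_N .$$

When every member has such a measure, $W_N^*=\max_sW_N^{(s)}$.

Along a chain the terms may grow freely, but none may fall below half of an earlier one.

## 4 Convergence analysis

The first result concerns one member and assumes nothing about the others.

**Theorem 1** (Convergence of the cooperative algorithm) *Suppose that some SMISA satisfies the following assumptions:*

1. *its exploration measure has order $a$;*
2. *$\{y_1,\dots,y_{n-1}\}\subseteq Z_n$ for all $n$;*
3. *its points satisfy (3).*

*Then, whenever $W_N>0$,*

$$c\,h_N^a\le\min_{n\le N}\Delta_n\le C\,W_N^{-a/\nu},$$

*where $c,C$ depend only on $\mathcal D$ and the exploration measure. In particular, if $W_\infty=\infty$, the cooperative algorithm converges for every continuous $f$.*

*Proof* See Appendix 1. □

If $\limsup\beta_n>0$, infinitely many $\beta_n^{1/a}$ lie in one interval $(\eta,2\eta]$, so $W_\infty=\infty$. Theorems 2 and 3 of García-García et al. (2020) are therefore special cases. Theorem 1 applies run by run, so the $\beta_n$ may depend on the data. In the next two results they are prescribed in advance.

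**Theorem 2** (Matching lower bound) *Let $\mathcal D$ have nonempty interior. Suppose that:*

1. *all members use the hard approach with full sharing, and member $s$ has an exploration measure of order $a_s$;*
2. *their exploitation measures are constant on $\mathcal D$ as long as all observed values are zero.*

*For every $N\le\infty$ with $W_N^*<\infty$, there is a run for $f=0$ such that $X_N$ avoids an open ball in $\mathcal D$ of radius $c(1+W_N^*)^{-1/\nu}$. The constant $c$ does not depend on $N$ or on the parameters $\beta_n^{(s)}$.*

*Proof* See Appendix 1. □

Assumption 2 holds when $w_n$ is minus an RBF or zero-mean kriging interpolant.

**Corollary 1** (Exact condition and rate) *Under the assumptions of Theorem 2, every run converges for every continuous $f$ if and only if $W_\infty^*=\infty$. Moreover, for finite $N$,*

$$c(1+W_N^*)^{-1/\nu}\le\sup e_N\le C(1+W_N^*)^{-1/\nu},$$

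*where the supremum is over all 1-Lipschitz functions and all their runs.*

*Proof* The first assertion follows from Theorems 1 and 2 and the density argument. The upper bound follows from Theorem 1 and $e_N\le h_N\le\operatorname{diam}\mathcal D$. For the lower bound, let $B(x_0,\delta)$ be the ball of Theorem 2 and take $f(x)=-(\delta-\|x-x_0\|)_+$. □

For the soft approach, no better guarantee can be drawn from the ratios $\inf w_n/\sup w_n$ alone. Indeed, take $p=q=1$ and all $\beta_n>0$. In the run of Theorem 2, $y_n$ maximizes $d_{Z_n}w_n$ for the weight $w_n=1/\max\{d_{Z_n},d_{Z_n}(y_n)\}$, whose ratio is at least $\beta_n$.

Theorem 2 uses the freedom to break ties. For CORS-RBF, failure occurs without this freedom.

**Theorem 3** (Parallel CORS-RBF) *Let $\mathcal D$ have nonempty interior. Suppose that all members are CORS-RBF algorithms with full sharing, and that their surrogates reproduce affine functions. If $W_\infty^*<\infty$, no run for a nonconstant affine function is dense. Consequently, under any given tie-breaking rule, the following are equivalent:*

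1. *the algorithm converges for every continuous function;*
2. *it converges for every $C^\infty$ function;*
3. *$W_\infty^*=\infty$.*

*Proof* See Appendix 1. □

Thin plate and cubic splines with a linear tail reproduce affine functions once $X^0$ contains $\nu+1$ affinely independent points.

We turn to the kriging instances. Fix a Matérn correlation $K$ of smoothness $a$ and a known mean, taken to be zero. Let $S_t$ be the kriging interpolant on $X^t$, and let $\sigma_Z$ be the standard deviation for unit process variance. Let $R_t$ be the native norm of $S_t$, replaced by 1 if it vanishes. The process standard deviation is set to $\gamma_tR_t$, with prescribed $\gamma_t>0$. Maximum likelihood corresponds to $\gamma_t^2=1/|X^t|$.

Let $Y$ be the set of points already generated in the current cycle, and let $f_{\min}=\min_{X^t}f$. **Parallel LCB** minimizes $S_t-\gamma_tR_t\sigma_{X^t\cup Y}$, its confidence parameter being absorbed in $\gamma_t$. **EGO-PEI** (Zhan et al. 2017) maximizes

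$$\mathrm{PEI}(x)=\mathrm{EI}_t(x)\prod_{y\in Y}\big(1-K(x-y)\big),\qquad \mathrm{EI}_t(x)=\mathbb E\big(f_{\min}-S_t(x)+\gamma_tR_t\sigma_{X^t}(x)\zeta\big)_+,$$

where $\zeta$ is standard normal.

**Theorem 4** (Kriging instances) *Consider the following two types of member, each with its condition:*

1. *Parallel LCB, with the condition $\sup_t\gamma_t=\infty$;*
2. *EGO-PEI with nonincreasing $(\gamma_t)$, with the condition $\limsup_t\gamma_t^2\log t=\infty$.*

*If some member is of one of these types and satisfies its condition, every run converges for every continuous $f$. Conversely, suppose that $\mathcal D$ has nonempty interior, all members are of these types, and none satisfies its condition. Then, under any tie-breaking rule, the algorithm fails for some $C^\infty$ function.*

*Proof* See Appendix 1. □

Within this model, the EGO-PEI condition closes the gap between the two variance regimes of Bull (2011), and convergence no longer requires $f$ to lie in the native space. The converse refines Bull's counterexample. The LCB condition is analogous to the growth condition of Gutmann (2001) on target values.

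## 5 Examples

We consider one hard SMISA as in Theorem 2.

**Decreasing parameters.** If $(\beta_n)$ is nonincreasing, then

$$\tfrac12\max_{n\le N}n\beta_n^{\nu/a}\le W_N\le2^\nu\max_{n\le N}n\beta_n^{\nu/a}.$$

The upper bound compares each term of a chain with its last term, and the lower bound follows from Lemma 1(2) below. Thus $\beta_n=(n+1)^{-\lambda}$, $\lambda\ge0$, guarantees convergence exactly when $\lambda<a/\nu$. In that case the worst-case Lipschitz error has order $N^{\lambda/a-1/\nu}$.

**The order of the parameters matters.** The critical sequence $\beta_n^{\nu/a}=1/(n+1)$ does not guarantee convergence, although $\sum\beta_n^{\nu/a}=\infty$. Now reverse it inside each block $2^{2^k}<n\le2^{2^{k+1}}$. Each block becomes a chain, so $W_N\ge c\log N$ and convergence is guaranteed.

The bound (1) cannot detect this. For any set $I$ of $m$ of these parameters,

$$m\Big(\prod_{n\in I}\beta_n^{\nu/a}\Big)^{1/m}\le m\,(m!)^{-1/m}\le e,$$

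so (1) stays bounded away from zero on every subsequence. More generally, no condition that ignores the order of the parameters can be both necessary and sufficient.

## 6 Conclusions and future research

For hard members as in Theorem 2, the chain weight determines both the convergence guarantee and the worst-case Lipschitz error. Up to constants depending on $p$, the guarantee of the group is that of its best member. For the two kriging instances, Theorem 4 identifies the critical growth of the variance estimate.

The results do not cover the Gaussian correlation or correlation parameters re-estimated during the run. Exact conditions for those cases, and for EGO-PEI with nonmonotone $(\gamma_t)$, are left for future work.

## Appendix 1

We first prove three lemmas and then the theorems.

**Lemma 1** *The chain weight has the following properties.*

1. *$W(\lambda u)=\lambda^\nu W(u)$ for $\lambda>0$. Passing to a subsequence does not increase $W$, and $W$ is subadditive under partitions into subsequences.*
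2. *$\#\{n:u_n>\eta\}\le2\eta^{-\nu}W(u)$ for $\eta>0$.*
3. *If $u_i\le256u_n$ for all $i<n$ in $I$, then $\sum_Iu_n^\nu\le9W(u)$.*

*Proof* Part 1 is immediate. For part 2, any finite set of indices with $2^k\eta<u_n\le2^{k+1}\eta$ is a chain. There are therefore at most $(2^k\eta)^{-\nu}W(u)$ such indices, and we sum over $k\ge0$.

For part 3, discard zero terms and split $I$ according to $\lfloor\log_2u_n\rfloor$ modulo 9. Two terms of one class differ by a factor less than 2 or greater than 256. Hence each class is a chain. □

The next lemma gives the upper bounds. It combines three familiar tools: determinant estimates for greedy algorithms (DeVore et al. 2013; Li 2024), polynomial norming sets (see Wendland 2005), and the packing of holes in a porous set.

**Lemma 2** (Chain inequality) *Let $x_1,\dots,x_N\in\mathcal D$ and $u_1,\dots,u_N>0$ satisfy $u_i\le2u_n$ for $i<n$ and*

$$P_{\{x_1,\dots,x_{n-1}\}}(x_n)\ge u_n^a\quad\text{for all }n.$$

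*Then $\sum_nu_n^\nu\le C$, where $C$ depends only on $\mathcal D$ and $a$.*

*Proof* A similarity changes the norm of $H$ by bounded factors, so we may assume $\mathcal D\subset[0,1)^\nu$. Dyadic cubes are half-open.

*Step 1: local approximation.* For a cube $Q$ of side $\ell\le1$, let $\Pi_Q$ be the $L^2(Q)$ projection onto the polynomials of degree less than $a+\nu/2$. Let $L$ be the dimension of this space. The Bramble–Hilbert lemma, valid also for fractional orders (Dupont and Scott 1980), together with the Sobolev embedding and scaling, gives

$$\sup_Q|g-\Pi_Qg|\le C\ell^a\|g\|_H,\qquad \sup|g|\le C\|g\|_H.\tag{4}$$

Choose an integer $M$ so large that each such polynomial oscillates by at most half its supremum norm on $Q$ over each of the $M^\nu$ congruent subcubes of $Q$. By scaling, $M$ does not depend on $Q$.

Say that a set $Y$ *fills* $Q$ if it meets all these subcubes. In that case $\sup_Q|\Pi_Qg|\le2\sup_{Y\cap Q}|\Pi_Qg|$, and (4) yields

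$$\sup_Q|g|\le C\ell^a\|g\|_H\quad\text{if $Y$ fills $Q$ and }g|_Y=0.\tag{5}$$

Let $C_1$ be a common constant for (4) and (5), and define $\varepsilon$ by $C_1\varepsilon^a=1/2$.

*Step 2: levels.* Let $r_n$ be the largest integer power of 2 not exceeding $\varepsilon u_n$. Then $r_i\le2r_n$ for $i<n$. Split the sequence in two according to the parity of $\log_2r_n$. Deleting points only increases power functions, so we may treat each part separately. We may thus assume that $(r_n)$ is nondecreasing.

For each value $r$ taken by this sequence, put

$$U_r=\{x_n:r_n=r\},\qquad Y_r=\{x_n:r_n<r\}.$$

The points are distinct, since their power functions are positive. For $k\ge0$, let $\mathcal A_{r,k}$ be the family of dyadic cubes in $[0,1)^\nu$ of side $2^kr$ that meet $U_r$ and are not filled by $Y_r$. It is empty when $2^kr>1$.

*Step 3: counting one level.* We claim that

$$|U_r|\le(2a+1)L\sum_{k\ge0}|\mathcal A_{r,k}|.\tag{6}$$

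Put $m=|U_r|$ and $H_r=\{g\in H:g|_{Y_r}=0\}$. Let $E:H_r\to\mathbb R^{U_r}$ be evaluation on $U_r$, and write its singular values as $C_1r^a\lambda_i$, with $\lambda_1\ge\dots\ge\lambda_m$.

Apply Gram–Schmidt to the evaluation functionals, in the order of the points. This shows that $\det EE^*$ is the product of $P_{\{x_1,\dots,x_{n-1}\}}(x_n)^2$ over $x_n\in U_r$. Each factor is at least $(r/\varepsilon)^{2a}$, so

$$\prod_i\lambda_i^2\ge4^m.\tag{7}$$

Define $T_k:H_r\to\mathbb R^{U_r}$ by $T_kg(x)=\Pi_Qg(x)$ if $x\in Q\in\mathcal A_{r,k}$, and $T_kg(x)=0$ otherwise. Its rank is at most $m_k=L|\mathcal A_{r,k}|$. If $x\in U_r$ lies in no cube of $\mathcal A_{r,k}$, then either $2^kr>1$ or its dyadic cube of side $2^kr$ is filled by $Y_r$. In every case, (4) or (5) gives

$$|g(x)-T_kg(x)|\le C_1(2^kr)^a\|g\|_H\qquad(x\in U_r,\ g\in H_r).$$

The squared Hilbert–Schmidt norm of $E-T_k$ is thus at most $mC_1^2(2^kr)^{2a}$. By the Eckart–Young theorem on best low-rank approximation,

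$$\sum_{i>m_k}\lambda_i^2\le m\,2^{2ak}.$$

Let $k(i)$ be the least $k$ with $m_k<i$. Grouping the indices by $k(i)$, we obtain

$$\sum_i\lambda_i^2\,2^{-(2a+1)k(i)}\le\sum_{k\ge0}m2^{-k}=2m .$$

Also $\sum_ik(i)\le\sum_km_k$, because $k<k(i)$ implies $i\le m_k$. The arithmetic–geometric mean inequality now gives

$$\prod_i\lambda_i^2\le2^m\,2^{(2a+1)\sum_km_k}.$$

Together with (7), this proves (6).

*Step 4: summing over levels.* Fix $k$. In each $Q\in\mathcal A_{r,k}$, choose one of the $M^\nu$ subcubes that misses $Y_r$. Let $B_Q$ be the cube concentric with this subcube and of half its side. For a fixed $r$, the cubes $B_Q$ are disjoint.

Let $Q'\in\mathcal A_{r',k}$ with $r'\le r/(8M)$. Then $Q'$ contains a point of $U_{r'}\subset Y_r$, and its side is at most $2^kr/(8M)$. If $Q'$ met $B_Q$, it would lie inside the chosen subcube, which misses $Y_r$. Hence $B_{Q'}\cap B_Q=\emptyset$.

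Each point therefore belongs to at most $1+\log_2(8M)$ of the cubes $B_Q$. Comparing volumes,

$$\sum_r|\mathcal A_{r,k}|(2^kr)^\nu\le(2M)^\nu\big(1+\log_2(8M)\big).$$

With (6), this gives $\sum_r|U_r|r^\nu\le C\sum_k2^{-k\nu}\le C$. Since $u_n<2r_n/\varepsilon$, the lemma follows. □

The last lemma gives the lower bounds. It concerns points placed as low as their constraints allow, a rule reminiscent of bottom-left packing (Baker et al. 1980). We call the last coordinate $z(x)$ the *height* of $x$.

**Lemma 3** (Lowest-point packing) *Let $O\subset\mathbb R^\nu$ have at most $A$ points, and let $\rho>0$. Let $y_1,\dots,y_N\in\mathbb R^\nu$ and $r_1,\dots,r_N\in[0,\rho]$ satisfy:*

1. *$\|y_n-y_i\|\ge r_n$ for $i<n$;*
2. *every $x\in[0,1]^\nu$ with $z(x)<z(y_n)$ is at distance less than $r_n$ from $O\cup\{y_1,\dots,y_{n-1}\}$.*

*Then, with $C_0$ depending only on $\nu$,*

$$\min\{1,z(y_n)\}\le C_0\big(W(r)+\rho+A\rho^\nu\big)\quad\text{for all }n.$$

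*Proof* We may assume $\rho\le1$. For $j\in\mathbb Z$ and $0\le t\le N$, put $\rho_j=16^{-j}\rho$ and

$$F(t,j)=\max\Big(\{0\}\cup\big\{\min(1,z(y_n)):n\le t,\ r_n\le\rho_j\big\}\Big),$$

$$G(t,j)=F(t,j)-F(t,j+1)\ge0 .$$

We must bound $F(N,0)$. If $r_n=0$, assumption 2 forces $z(y_n)\le0$. Hence $F(N,j)=0$ for large $j$.

*Step 1: one slab.* We claim that for each $(t,j)$ there are $t'\le t$ and a set $I$ of indices in $(t',t]$ such that

$$F(t',j-1)\ge F(t,j+1),\qquad \rho_{j+1}<r_n\le\rho_{j-1}\quad(n\in I),\tag{8}$$

$$G(t,j)\le C\Big(\sum_{n\in I}r_n^\nu+\rho_j+(A+1)\rho_j^\nu\Big).\tag{9}$$

Write $G=G(t,j)$ and $z_0=F(t,j+1)$. If $G\le32\rho_j$, take $t'=t$ and $I=\emptyset$. Otherwise consider the box

$$V=[0,1]^{\nu-1}\times\big(z_0+\rho_j,\ F(t,j)\big).$$

Its volume is at least $G/2$, and all its sides exceed $16\rho_j$. Apply assumption 2 to a point attaining $F(t,j)$. It shows that $V$ is covered by the open balls of radius $\rho_j$ centered at the points of $O$ and at $y_1,\dots,y_t$.

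Call $i\le t$ *relevant* if the ball around $y_i$ meets $V$. For such $i$ we have $\min(1,z(y_i))>z_0$, and hence $r_i>\rho_{j+1}$.

By assumption 1, the relevant points with $r_i>\rho_{j-1}=16\rho_j$ are centers of disjoint balls of radius $8\rho_j$. These balls lie in the threefold dilation of $V$ about its center. The corresponding balls of radius $\rho_j$ therefore have total volume at most $(3/8)^\nu|V|\le|V|/2$. So the set $J$ of the other relevant indices satisfies

$$(|J|+A)(2\rho_j)^\nu\ge G/4 .$$

If $J$ is empty, take $t'=t$ and $I=\emptyset$. Otherwise take $t'=\min J$ and $I=J\setminus\{t'\}$; the point $y_{t'}$ then shows that $F(t',j-1)\ge z_0$. In both cases (8) holds. Since $r_n>\rho_j/16$ on $I$, so does (9).

*Step 2: selecting slabs.* Fix such a choice of $t'(t,j)$ and $I(t,j)$. Let $\xi_0,\xi_1,\dots$ be independent, equal to $-1$ with probability $16^{-\nu}/4$ and to $1$ otherwise. Start from $(t_0,j_0)=(N,0)$ and set

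$$j_{k+1}=j_k+\xi_k,\qquad t_{k+1}=\begin{cases}t_k,&\xi_k=1,\\ t'(t_k,j_k),&\xi_k=-1.\end{cases}$$

In both cases $F(t_{k+1},j_{k+1})\ge F(t_k,j_k)-G(t_k,j_k)$. Almost surely $j_k\to\infty$, so $F(N,0)\le\sum_kG(t_k,j_k)$.

For $b\in\{1,\nu\}$ we have $\mathbb E\,16^{-b\xi_0}\le1/2$, and thus $\mathbb E\sum_k\rho_{j_k}^b\le2\rho^b$. Put $I_k=I(t_k,j_k)$ and $\omega_k=\sum_{n\in I_k}r_n^\nu$. Then (9) gives

$$F(N,0)\le C\Big(\sum_k\mathbb E\,\omega_k+\rho+A\rho^\nu\Big).\tag{10}$$

Call step $k$ *kept* if $\xi_k=-1$ and $j_l\ge j_k$ for all $l\ge k+2$. This event depends only on $\xi_k,\xi_{k+1},\dots$, so it is independent of $\omega_k$. Its probability $\pi_0$ depends only on $\nu$. It is positive, because a simple random walk with positive drift has a positive probability of never going below its starting point.

Let $k<l$ be kept. Then $\xi_{k+1}=1$, so $l\ge k+2$ and $j_l\ge j_k$. Every index in $I_l$ is at most $t_l\le t_{k+1}$, and so precedes every index in $I_k$. The sets $I_k$ of the kept steps are therefore disjoint. If $i<n$ belong to their union, then $i\in I_l$ and $n\in I_k$ for some kept $l\ge k$. By (8),

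$$r_i\le\rho_{j_l-1}\le\rho_{j_k-1}<256\,r_n .$$

Lemma 1(3) gives $\sum_{k\text{ kept}}\omega_k\le9W(r)$. Taking expectations, $\pi_0\sum_k\mathbb E\,\omega_k\le9W(r)$. Substitution in (10) completes the proof. □

### Theorem 1

*Proof* Put $\Delta=\min_{n\le N}\Delta_n$. Since $Z_n\subset X_N$, Definition 1 gives $\Delta\ge ch_N^a$.

Assume $\Delta>0$, and let $I$ be a chain for $(\beta_n^{1/a})_{n\le N}$ with its zero terms removed. For $n\in I$, assumptions 1–3 give

$$P_{\{y_i:\,i\in I,\ i<n\}}(y_n)\ge P_{Z_n}(y_n)\ge c\,d_{Z_n}(y_n)\ge c\Delta\beta_n .$$

Lemma 2, with $u_n=(c\Delta\beta_n)^{1/a}$, yields $\Delta^{\nu/a}\sum_I\beta_n^{\nu/a}\le C$. Maximizing over $I$ proves the bound. If $W_\infty=\infty$, then $h_N\to0$. □

### Theorem 2

*Proof* After a similarity, $[0,1]^\nu\subset\mathcal D$. For $f=0$ every feasible point is optimal, so it suffices to construct feasible points. Call a step *greedy* if it maximizes the exploration measure. Such a step is always feasible.

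Write $W=W_N^*$. Let $\eta\in(0,1)$ and $\Lambda\ge1$ be constants to be fixed below, and put $n_0=\lceil\Lambda(1+W)\rceil$. Make the first $n_0$ rounds greedy. Theorem 1, applied to these rounds with all parameters equal to 1, and the monotonicity of $\Delta_n^{(s)}$ give

$$\Delta_n^{(s)}\le Cn_0^{-a_s/\nu}\qquad(n>n_0).$$

Put $b_n^{(s)}=(\beta_n^{(s)})^{1/a_s}$. By Definition 1, there is a constant $C_2$, independent of $\eta$ and $\Lambda$, with the following property. For $n>n_0$, a point of $\mathcal D$ is feasible if its distance from all previous points is at least

$$r_n^{(s)}=C_2\,n_0^{-1/\nu}\,b_n^{(s)}.$$

In rounds $n_0<n\le N$, make a greedy step if $b_n^{(s)}>\eta$. Otherwise make a *packing step*: choose a lowest point of $[0,1]^{\nu-1}\times[0,\infty)$ at distance at least $r_n^{(s)}$ from all previous points. We show by induction that each packing point has height at most $1/2$. It then lies in $\mathcal D$ and is feasible.

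Apply Lemma 3 to the packing points up to the current one, in their order of generation. Let $O$ consist of $X^0$ and the greedy points so far. By Lemma 1 we may take

$$\rho=C_2\eta n_0^{-1/\nu},\qquad A=|X^0|+pn_0+2pW\eta^{-\nu},$$

and we have $W(r)\le C_2^\nu pW/n_0$. Hence

$$W(r)+\rho+A\rho^\nu\le\frac{3pC_2^\nu}{\Lambda}+C_2\eta+C_2^\nu\eta^\nu\big(|X^0|+p\big).$$

Fix $\eta$ and $\Lambda$, independently of $N$ and the parameters, so that the right side is at most $1/(2C_0)$. This completes the induction.

Thus at most $A\le C(1+W)$ points of $X_N$ lie in $(1/2,1)^\nu$. Divide this cube into $(\lfloor A^{1/\nu}\rfloor+1)^\nu$ congruent subcubes. The interior of one of them misses $X_N$, and it contains the required ball. □

### Theorem 3

*Proof* Let $f$ be affine and nonconstant. After a similarity, $[0,1]^\nu\subset\mathcal D$ and $f$ is a strictly increasing function of the height. The surrogates equal $f$, so each new point is a lowest feasible point.

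Number the points of all members in their order of generation. Let $\beta_n$ and $\Delta_n$ be the corresponding quantities, and put $r_n=\beta_n\Delta_n$. By Lemma 1, $W(\beta)\le pW_\infty^*<\infty$.

Suppose that the run is dense. Then $\Delta_n$ is positive, nonincreasing and tends to zero. For $i<n$, the inequality $r_i\le2r_n$ therefore implies $\beta_i\le2\beta_n$. So, given $\varepsilon>0$, we can choose $n_0$ with

$$W\big((r_n)_{n>n_0}\big)\le\Delta_{n_0}^\nu W(\beta)\le\varepsilon .$$

For $\rho>0$, let $O=X^0\cup\{y_n:r_n>\rho\}$. By Lemma 1, $|O|\le|X^0|+n_0+2\varepsilon\rho^{-\nu}$, and the radii not exceeding $\rho$ have chain weight at most $n_0\rho^\nu+\varepsilon$.

Every initial segment of the sequence of points with $r_n\le\rho$ satisfies the assumptions of Lemma 3. For these points,

$$\min\{1,z(y_n)\}\le C_0\big(3\varepsilon+\rho+(|X^0|+2n_0)\rho^\nu\big).$$

Choose first $\varepsilon$ and then $\rho$ so small that the right side is at most $1/2$. Only the finitely many points of $O$ can then have height above $1/2$. This contradicts density.

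By the density argument of Sect. 3.1, statement 2 implies statement 3. Theorem 1 shows that 3 implies 1, and 1 clearly implies 2. □

### Theorem 4

*Proof* Give $H$ the native norm of $K$, and put $\theta=\min\{a,1/2\}$. The reproducing property, the embedding $H\subset C^\theta$ and (2) give, on $\mathcal D$,

$$|S_t|\le R_t,\qquad |S_t(x)-S_t(x')|\le CR_t\|x-x'\|^\theta,$$

$$c\operatorname{dist}(x,Z)^a\le\sigma_Z(x)\le C\operatorname{dist}(x,Z)^\theta .$$

Write $v=\gamma_tR_t\sigma_{X^t}(x)$ and $\tau(u)=\mathbb E(u+\zeta)_+$. Then $\mathrm{EI}_t\le(f_{\min}-S_t)_++v$, and $\mathrm{EI}_t=v\,\tau\big((f_{\min}-S_t)/v\big)$ when $v>0$. The function $\tau$ is increasing. With $\phi$ the normal density, for $u\ge0$,

$$ce^{-u^2}\le\phi(u+2)\le\mathbb P(\zeta\ge u+1)\le\tau(-u)\le\phi(u).\tag{11}$$

For EGO-PEI the sequence $\gamma_t$ is bounded. Hence factors $c$ and $\gamma_t$ can be absorbed into a lower bound of the form $e^{-C/\gamma_t^2}$.

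*Sufficiency.* Suppose that a run stays at positive distance from some $x_0\in\mathcal D$. In this part constants may depend on the run. Let $y_t$ be a point generated by the given member in cycle $t$. By compactness, $\operatorname{dist}(y_t,X^t)\to0$.

For Parallel LCB, comparison of $y_t$ with $x_0$ gives

$$C\operatorname{dist}(y_t,X^t)^\theta\ge\sigma_{X^t\cup Y}(y_t)\ge\sigma_{X^t\cup Y}(x_0)-2/\gamma_t\ge c-2/\gamma_t .$$

So $(\gamma_t)$ is bounded, contrary to the condition.

For EGO-PEI, the product over $Y$ lies in $[0,1]$. At $x_0$ it is bounded below by a positive constant, since $|Y|<q$. As $S_t(x_0)-f_{\min}\le2R_t$, (11) gives

$$\mathrm{PEI}(x_0)\ge R_te^{-C/\gamma_t^2}.$$

If $x'\in X^t$ is nearest to $y_t$, then $f_{\min}\le S_t(x')$. Hence

$$\mathrm{PEI}(y_t)\le CR_t\operatorname{dist}(y_t,X^t)^\theta .$$

Since $y_t$ is a maximizer, $\operatorname{dist}(y_t,X^t)\ge e^{-C/\gamma_t^2}$. By monotonicity of $(\gamma_t)$, the points $y_1,\dots,y_T$ are $e^{-C/\gamma_T^2}$-separated. A volume comparison gives $T\le Ce^{C/\gamma_T^2}$. So $\gamma_T^2\log T$ is bounded, contrary to the condition.

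*Necessity.* Choose open balls $B_0,B_1\subset\mathcal D$ with disjoint closures. Take $f\in C_c^\infty(\mathbb R^\nu)$ with $0\le f\le1$, $f=0$ on $B_0$ and $f=1$ on $B_1$. By Sect. 3.1, it suffices to show that no run for $f$ is dense.

Suppose that one is. Then $\bar\sigma_t=\max_{\mathcal D}\sigma_{X^t}\to0$. As $S_t$ is an orthogonal projection of $f$ in $H$, we have $|f-S_t|\le\|f\|_H\sigma_{X^t}$. For large $t$, also $f_{\min}=0$ and $1\le R_t\le\|f\|_H$. We show that every member eventually stops sampling $B_1$, which contradicts density.

For Parallel LCB with bounded $\gamma_t$, the criterion tends uniformly to $f$. Its minimizers therefore eventually avoid $B_1$.

For EGO-PEI with $\gamma_t^2\log t\le C$, fix $q$ disjoint balls inside $B_0$. At each step one of them misses $Y$. By a volume comparison, the concentric ball of half its radius contains a point $x$ with $\operatorname{dist}(x,X^t)\ge ct^{-1/\nu}$. At this point the product over $Y$ is at least $c$, and $S_t(x)\le\|f\|_H\sigma_{X^t}(x)$. By (11), for large $t$,

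$$\mathrm{PEI}(x)\ge c\gamma_tt^{-a/\nu}e^{-C/\gamma_t^2}\ge e^{-C'/\gamma_t^2}.$$

On $B_1$ we eventually have $S_t\ge1/2$. There (11) gives

$$\mathrm{PEI}\le C\exp\Big(-\frac{1}{8\|f\|_H^2\,\bar\sigma_t^2\,\gamma_t^2}\Big).$$

Since $\bar\sigma_t\to0$ and $\gamma_t\le\gamma_0$, this is eventually smaller than $e^{-C'/\gamma_t^2}$. The maximizers then avoid $B_1$. □
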